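# Asymptotic Sufficiency under Communication Constraints: The Exact Le Cam Deficiency of Distributed Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines observes a function of Sobolev smoothness $\alpha$ in white noise of level $n^{-1/2}$, and sends $b$ bits to a central machine. Zhu and Lafferty showed that about $(mn)^{1/(2\alpha+1)}$ bits per machine recover the centralized minimax rate, and called larger budgets the sufficient regime. We ask when the messages are sufficient in Le Cam's sense, so that they can replace the data in every decision problem. The threshold is polynomially larger, at $(mn)^{1/(2\alpha)}$, and below it the deficiency of every protocol tends to one. We determine the smallest deficiency up to a factor $1+o(1)$ as $b\to\infty$, uniformly in $m$, $n$ and the amount of shared randomness. Interaction does not change the constant. Shared randomness does, and additional machines can substitute for it. We also find the order of the deficiency over Besov bodies.

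## 1 Introduction

A sufficient statistic lets one discard the data before knowing what will be asked of them. This is attractive in distributed analysis, where the machines may be contacted only once. In this paper we determine how closely messages of limited length can approach sufficiency in a nonparametric model.

We work in the setting of Zhu and Lafferty (2018). Machine $j=1,\dots,m$ observes
$$
\mathrm dX_j(t)=f(t)\,\mathrm dt+n^{-1/2}\,\mathrm d\mathsf B_j(t),\qquad 0\le t\le 1,
$$
where the $\mathsf B_j$ are independent Wiener processes and $f$ lies in a Sobolev ball of order $\alpha$ and radius $c$. Each machine sends $b$ bits. Zhu and Lafferty found the minimax rate under squared error up to logarithmic factors, and Szabó and van Zanten (2020) independently obtained equivalent rates. Cai and Wei (2022) removed the logarithms. Exact constants for a single machine appear in Zhu and Lafferty (2017), and testing is treated by Szabó, Vuursteen and van Zanten (2023). Each of these results concerns a task that is fixed in advance.

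For squared error, communication stops affecting the rate when $b\gg(mn)^{1/(2\alpha+1)}$. The strongest form of such a statement would be that the messages are as good as the data for all bounded losses at once. The worst-case loss of accuracy is the deficiency of Le Cam (1964), a number between 0 and 1. Let $D$ be the smallest deficiency of a protocol in which the machines and the central machine share $r$ random bits. Our main result is that
$$
D\sim 2\Phi(\Delta/2)-1,\qquad \Delta=c\sqrt{mn}\left(\frac{K_\alpha(m+r/b)}{b\log 2}\right)^{\alpha},
$$
for an explicit, strictly decreasing function $K_\alpha$. There are three regimes.

- If $b\ll(mn)^{1/(2\alpha)}$, then $D\to1$. This includes the whole range $(mn)^{1/(2\alpha+1)}\ll b\ll(mn)^{1/(2\alpha)}$, in which the centralized minimax rate is attained.
- If $b\asymp(mn)^{1/(2\alpha)}$, then $D$ stays away from 0 and 1, and the formula gives its value.
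- If $b\gg(mn)^{1/(2\alpha)}$, then the messages can be made asymptotically sufficient, with $D\sim\Delta/\sqrt{2\pi}$.

The lower bound holds for fully interactive protocols. The upper bound uses one round.

The closest earlier result is due to Hayashi and Tan (2018). They showed that an approximately sufficient statistic for a regular $k$-parameter family, computed on one machine, has length $\frac k2\log n$ to first order. Their converse reflects the cost of describing the parameter to statistical accuracy. In our model that cost has order $(mn)^{1/(2\alpha+1)}$, so it does not determine the answer. That $d$ *real* coefficients are asymptotically sufficient when $mn\,d^{-2\alpha}\to0$ is a standard approximation argument, as in Brown and Low (1996). We are not aware of an earlier determination of the deficiency under a bit budget in this model.

The dependence on $r$ is related to lossy coding with a prescribed output distribution (Saldi, Linder and Yüksel, 2015; Wagner, 2022). For one encoder and a known Gaussian source, Wagner found the best achievable correlation between source and output. Our constant is built from the same pair of rate constraints. Here, however, the source law is unknown, there are many interacting encoders, and the criterion involves only the law of the output.

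Section 2 defines protocols and their deficiency. Section 3 states the results and proves the lower bounds, and Section 4 gives the matching protocol. Two lemmas are proved in the appendix.

## 2 Problem formulation

We use the sequence form of the model. Machine $j$ observes independent $X_{ij}\sim N(\theta_i,1/n)$, $i\ge1$, where $\theta$ belongs to
$$
\Theta(\alpha,c)=\Big\{\theta:\sum_{i\ge1} i^{2\alpha}\theta_i^2\le c^2\Big\}.
$$
Rescale by setting $\mu=\sqrt{mn}\,\theta$ and $Z_{ij}=\sqrt n\,X_{ij}$, and write $Z_j=(Z_{ij})_{i\ge1}$. Then
$$
Z_j\sim N(\mu/\sqrt m,\mathrm{Id}),\qquad \bar Z=m^{-1/2}\sum_{j=1}^m Z_j\sim N(\mu,\mathrm{Id}),
$$
and $\bar Z$ is sufficient for the pooled data. We write $\mathbb P_0$ and $\mathbb E_0$ when $\mu=0$.

All parties see a seed $R$ consisting of $r\in\{0,1,\dots,\infty\}$ fair bits, independent of the data. Private randomness is unlimited. We consider two classes of protocols.

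- In $\Gamma_{\rm ind}$, each machine sends $b$ bits computed from its own data and the seed.
- In $\Gamma_{\rm bb}$, the machines write a total of $mb$ bits on a public blackboard. The seed and the current board determine who writes next.

The sum-constrained class of Zhu and Lafferty lies between these two. Let $W$ be the transcript. Collecting the factors contributed by each machine gives
$$
\mathbb P(W=w\mid R=s,Z_1,\dots,Z_m)=\prod_{j=1}^m g_{j,s,w}(Z_j). \tag{2.1}
$$
Hence $Z_1,\dots,Z_m$ are conditionally independent given $(R,W)$.

A *decoder* is a Markov kernel that produces a sequence $Y$ from $(R,W)$. For a parameter set $\Theta$ and a class $\Gamma$, the optimal deficiency is
$$
D=D(n,m,b,r;\Theta)=\inf_{\text{protocol in }\Gamma}\ \inf_{\text{decoder}}\ \sup_{\theta\in\Theta}\ \mathrm{TV}\big(\mathcal L_\theta(Y),\,N(\mu,\mathrm{Id})\big).
$$
Suppose a protocol and decoder have error $\delta$, and take any loss with values in $[0,1]$. Every rule based on the pooled data can then be run on $Y$, and its risk increases by at most $\delta$ at each $\theta$.

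Logarithms are natural, and products of vectors are taken coordinatewise. The letter $\kappa$ denotes a positive constant whose value may change. We put
$$
\Psi(x)=2\Phi(x/2)-1,\qquad\text{so that}\qquad \mathrm{TV}\big(N(\mu,\mathrm{Id}),N(\mu',\mathrm{Id})\big)=\Psi(\|\mu-\mu'\|).
$$
The function $\Psi$ is increasing and concave on $[0,\infty)$, with $\Psi(0)=0$.

## 3 Lower bounds for the deficiency

We first define the constant. Let $h(x)=-\frac12\log(1-x)$ and $\rho(t)=1-t^\alpha$. For $\tau\in[0,1]$ and $t\in(0,1)$, define $p=p_\tau(t)$ and $q=q_\tau(t)$ in $(0,1]$ by
$$
pq=\rho(t)^2,\qquad \frac1q-1=\tau\Big(\frac1p-1\Big). \tag{3.1}
$$
Explicitly, $2p=(1-\tau)\rho^2+\sqrt{(1-\tau)^2\rho^4+4\tau\rho^2}$. Both $p$ and $q$ are nonincreasing in $t$. As $\tau$ goes from 0 to 1, $p$ increases from $\rho^2$ to $\rho$, and $q$ decreases from 1 to $\rho$. Set
$$
I(\tau)=\int_0^1h(p_\tau(t))\,\mathrm dt,\qquad J(\tau)=\int_0^1h(q_\tau(t))\,\mathrm dt .
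$$
Since $p\le\rho$ and $1-q\ge\tau(1-p)$, the function $I$ is finite and continuous on $[0,1]$, and $J$ is finite and continuous on $(0,1]$. Also $J(\tau)\to\infty$ as $\tau\to0$. Thus $J/I$ decreases continuously from $\infty$ to 1.

For $\lambda\in[1,\infty]$, let $\tau(\lambda)$ be the point at which $J/I=\lambda$, and define
$$
K_\alpha(\lambda)=I(\tau(\lambda)).
$$
This function is continuous and strictly decreasing on $[1,\infty]$, with
$$
K_\alpha(1)=\frac\alpha2,\qquad K_\alpha(\infty)=\frac\alpha2-\frac12\int_0^1\log(2-t^\alpha)\,\mathrm dt>0 .
$$

**Theorem 3.1.** *Fix $\alpha,c>0$, and let $\Gamma$ be $\Gamma_{\rm ind}$ or $\Gamma_{\rm bb}$. As $b\to\infty$, uniformly over $n\ge1$, $m\ge1$ and $0\le r\le\infty$,*
$$
D(n,m,b,r;\Theta(\alpha,c))=(1+o(1))\,\Psi(\Delta),\qquad \Delta=c\sqrt{mn}\left(\frac{K_\alpha(m+r/b)}{b\log2}\right)^{\alpha}.
$$

**Remark 3.1.** The three regimes in the introduction follow. If $b$ stays bounded while $mn\to\infty$, monotonicity in $b$ gives $D\to1$. The threshold is a budget *per machine* and depends on the total sample size $mn$. Spreading a fixed amount of data over more machines therefore does not lower its order.

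**Remark 3.2.** For $\alpha=1$ we have $K_1(1)=1/2$ and $K_1(\infty)=1-\log2\approx0.307$. In the second and third regimes, a single machine without a shared seed needs about 63% more bits to reach the same deficiency. The seed enters only through $m+r/b$, so an extra machine improves the constant exactly as much as $b$ shared random bits do.

**Remark 3.3.** The lower bound does not depend on hiding the task from the machines. For $r=\infty$, the decision problem in our proof does not depend on the protocol. In particular, if $b\to\infty$ and $b\ll(mn)^{1/(2\alpha)}$, there is a Bayes problem with loss in $[0,1]$, announced in advance, whose risk is near 0 with the data and near 1 under every protocol.

The order of the deficiency can be found for much more general parameter sets.

**Theorem 3.2.** *Let $\beta,c_1,c_2>0$. Suppose that for every $k\ge1$,*

1. *$\sum_{i\ge k}\theta_i^2\le c_2^2k^{-2\beta}$ for all $\theta\in\Theta$;*
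2. *$\Theta$ contains $k$ mutually orthogonal segments of length $c_1k^{-\beta}$ with a common endpoint.*

*Then, for both classes of protocols, all $n,m,b\ge1$ and all $r$,*
$$
D(n,m,b,r;\Theta)\asymp\min\{1,\sqrt{mn}\;b^{-\beta}\},
$$
*with constants depending only on $\beta,c_1,c_2$.*

**Remark 3.4.** The Besov body $B^s_{p,q}$ satisfies these conditions with $\beta=s-(1/p-1/2)_+$, provided $\beta>0$. Condition 1 holds because resolution level $l$ has Euclidean norm $O(2^{-l\beta})$. For condition 2, take the level with $k\le2^l<2k$, and use coordinate vectors if $p\le2$ or the rows of a Hadamard matrix if $p>2$. Sufficiency over $B^s_{p,q}$ is therefore possible exactly when $b\gg(mn)^{1/(2\beta)}$.

### 3.1 Proof of the lower bound in Theorem 3.1

It suffices to consider a sequence of instances, blackboard protocols and decoders with $b\to\infty$ and $m+r/b\to\lambda\in[1,\infty]$. Put
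$$
\tau=\tau(\lambda),\qquad d=\lfloor b\log2/I(\tau)\rfloor,
$$
so that $\Delta\sim c\sqrt{mn}\,d^{-\alpha}$.

Fix $\epsilon\in(0,1/2)$ and let $\mathcal I=\{i:\epsilon d\le i<d\}$. We only use parameters supported on $\mathcal I$. The remaining coordinates of the data then act as private randomness, so we restrict all vectors and sums to $\mathcal I$.

Write $\rho_i,p_i,q_i$ for the values of $\rho,p_\tau,q_\tau$ at $i/d$, and define
$$
a_i=\frac{\sqrt{p_i/q_i}}{1-p_i},\qquad B=\sum_i a_i(1-\rho_i),\qquad \omega=\int_0^\epsilon\big[h(p_\tau)+\tau h(q_\tau)\big]\,\mathrm dt .
$$
The second term in $\omega$ is omitted if $\tau=0$. We have
$$
\rho_i\le a_i\le\epsilon^{-\alpha},\qquad a_i\rho_i=\frac{p_i}{1-p_i}.
$$
Consequently $B\ge c_\alpha d$ for large $d$, with $c_\alpha>0$ independent of $\epsilon$. Also $\omega\to0$ as $\epsilon\to0$.

The main lemma bounds the correlation between the data and any output that resembles a Gaussian vector.

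**Lemma 3.1.** *There are Borel sets $E\subset\mathbb R^{\mathcal I}$, not depending on the protocol if $\tau=0$, such that*

- *(a) $\mathbb P_0(\bar Z\in E)\to1$;*
- *(b) every $y\in E$ satisfies $\|y\|^2\le2d$ and $\big|\sum_ia_i(1-\rho_i)y_i^2-B\big|\le d^{2/3}$;*
- *(c) $\mathbb P_0\big(Y\in E,\ \sum_ia_i\bar Z_iY_i>\sum_ia_i\rho_i+2\omega d\big)\to0$.*

We turn this into a deficiency bound with a Gaussian prior. Zhu and Lafferty also use Gaussian priors, but ours is much weaker than the noise in every coordinate.

**The prior.** Fix $A>0$ and set
$$
\Delta_0=\min\{A,\ c\sqrt{mn}\,d^{-\alpha}\},\qquad \Delta_1=(1-\epsilon)\Delta_0,\qquad \gamma_i=\frac{\Delta_1^2a_i}{B(1-\rho_i)}=O(1/d).
$$
Let the $\mu_i\sim N(0,\gamma_i/(1-\gamma_i))$ be independent.

The variable $\sum_i(1-\rho_i)^2\mu_i^2$ is a weighted chi-square with mean $(1+o(1))\Delta_1^2$ and weights $O(\Delta_1^2/d)$. By the usual Chernoff bound, it exceeds $\Delta_0^2$ with probability at most $e^{-\kappa d}$. Since $1-\rho_i=(i/d)^\alpha$, the prior gives $\Theta(\alpha,c)$ mass at least $1-e^{-\kappa d}$. This error is $o(\Delta_0)$, because $\Delta_0\ge cd^{-\alpha}$ for large $d$.

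Under the prior, $\bar Z_i\sim N(0,1/(1-\gamma_i))$ independently. The Kullback–Leibler divergence of this law from $N(0,\mathrm{Id})$ is $O(\sum_i\gamma_i^2)=O(1/d)$. By sufficiency, the law of $Y$ given $\bar Z$ does not depend on $\mu$. Hence (a) and (c) remain true under the prior. Moreover, given $(\bar Z,Y)$, the $\mu_i$ are independent $N(\gamma_i\bar Z_i,\gamma_i)$.

**The decision problem.** For $y\in E$, let
$$
T(\mu,y)=\frac{\sum_i(1-\rho_i)\mu_iy_i}{\sqrt{\sum_i(1-\rho_i)^2\gamma_iy_i^2}},\qquad
G(z,y)=\frac{\sum_ia_iz_iy_i}{\sqrt{B\sum_ia_i(1-\rho_i)y_i^2}}.
$$
Given $(\bar Z,Y)$ with $Y\in E$, the variable $T(\mu,Y)$ has law $N(\Delta_1G(\bar Z,Y),1)$.

Put $G_0=\sum_ia_i\rho_i/B$. This is bounded for fixed $\epsilon$, and $\sum_ia_i/B=G_0+1$. Define a gain with values in $[0,1]$ by
$$
U(\mu,y)=\begin{cases}\mathbf 1\{T(\mu,y)>\Delta_1(G_0+\tfrac12)\},&y\in E,\\ \Phi(-\Delta_1/2),&y\notin E.\end{cases}
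$$
Then
$$
\mathbb E\,U(\mu,Y)=\Phi(-\Delta_1/2)+\mathbb E\big[\mathbf 1_E(Y)\,\psi(G(\bar Z,Y)-G_0)\big], \tag{3.2}
$$
where $\psi(x)=\Phi(\Delta_1(x-\frac12))-\Phi(-\Delta_1/2)$. The same identity holds with $\bar Z$ in place of $Y$.

The function $\psi$ is increasing and $\Delta_1$-Lipschitz, with $\psi(0)=0$ and $\psi(1)=\Psi(\Delta_1)$. By (b), for $y\in E$ the denominator of $G$ is $(1+o(1))B$, and $|G(z,y)|=O(\|z\|/\sqrt d)$. Thus $\mathbf 1_E(Y)G(\bar Z,Y)$ is bounded in $L^2$, and bounds in probability pass to expectations.

With the full data, (a) and the law of large numbers give $G(\bar Z,\bar Z)-G_0\to1$ in probability. The last term of (3.2) is then $\Psi(\Delta_1)+o(\Delta_1)$. For the output of the protocol, (c) shows that this term is at most $\Delta_1(2\omega/c_\alpha+o(1))$.

The two expected gains differ by at most the worst-case total variation error plus $e^{-\kappa d}$. Therefore
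$$
D\ge\Psi\big((1-\epsilon)\Delta_0\big)-\Delta_0\big(2\omega/c_\alpha+o(1)\big).
$$
Concavity gives $\Psi(\Delta_0)\ge\Delta_0\Psi(A)/A$. Letting $\epsilon\to0$ therefore yields $\liminf D/\Psi(\Delta_0)\ge1$. Finally, $\Psi(\min\{A,x\})\ge\Psi(A)\Psi(x)$ for all $x\ge0$, so $\liminf D/\Psi(\Delta)\ge\Psi(A)$. Letting $A\to\infty$ completes the proof. ∎

### 3.2 Proof of the lower bound in Theorem 3.2

Take $k=200b$. After a translation and a rotation, the segments in condition 2 start at 0 and lie along the first $k$ axes. Restrict all vectors to these coordinates.

Let $Q_j$ be the conditional law of $Z_j$ given $(R,W)$ under $\mathbb P_0$. Let $S_j$ be its mean, and put $\bar S=m^{-1/2}\sum_jS_j$. By (2.1), the joint conditional law is $\bigotimes_jQ_j$, and its density relative to the standard Gaussian law is at most $1/\mathbb P_0(W\mid R)$. Hence
$$
\sum_j\mathrm{KL}\big(Q_j\,\|\,N(0,\mathrm{Id})\big)\le-\log\mathbb P_0(W\mid R). \tag{3.3}
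$$
The right side has expectation at most $mb\log2$, and the $j$th divergence is at least $\|S_j\|^2/2$. For $j\ne j'$, conditional independence gives $\mathbb E_0\langle S_j,S_{j'}\rangle=\mathbb E_0\langle Z_j,Z_{j'}\rangle=0$. Thus
$$
\mathbb E_0\|\bar S\|^2\le2b\log2,
$$
which is a Fisher information bound of the type in Barnes, Han and Özgür (2020). In particular, some coordinate $i$ has $\mathbb E_0\bar S_i^2\le0.01$.

Let $s=\min\{1,c_1\sqrt{mn}\,k^{-\beta}\}$, and compare $\mu=0$ with $s$ times the $i$th unit vector. The likelihood ratio is $L=e^{s(\bar Z_i-s/2)}$. Put
$$
\chi=\mathbf 1\{Y_i>s/2\},\qquad \chi^*=\mathbf 1\{\bar Z_i>s/2\}.
$$
If the decoder has error $\delta$, then
$$
\mathbb E_0\big[|L-1|\,|\chi-\chi^*|\big]=\mathbb E_0[(L-1)(\chi^*-\chi)]\le2\delta .
$$
Outside the strip $|\bar Z_i-s/2|\le0.01$ we have $|L-1|\ge s/200$. Hence $\mathbb P_0(\chi\neq\chi^*)\le0.01+400\delta/s$. By Cauchy–Schwarz,
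$$
0.35\le\mathbb E_0[\bar Z_i\chi^*]\le\mathbb E_0[\bar S_i\chi]+\sqrt{\mathbb P_0(\chi\ne\chi^*)}\le0.1+\sqrt{0.01+400\delta/s}.
$$
It follows that $\delta\ge10^{-4}s$. ∎

## 4 Achievability

### 4.1 High-level idea

We aim to produce a sample whose coordinates are $N(\rho(i/d)\mu_i,1)$ for $i<d$ and $N(0,1)$ beyond. The means are shrunk by the filter of Pinsker (1980), while the variances stay equal to one. Over the ellipsoid, the mean moves by at most $c\sqrt{mn}\,d^{-\alpha}$.

The shrinkage occurs in two stages. Each machine replaces its data by a codeword, with squared correlation $p_i$ in coordinate $i$. This costs $\sum_ih(p_i)$ nats per machine. The central machine then sums the codewords and adds noise to hide their discreteness, keeping squared correlation $q_i$. This works if the messages and the seed together carry $\sum_ih(q_i)$ nats. The total shrinkage is $\sqrt{p_iq_i}$, and (3.1) is the optimal split between the stages.

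We use the likelihood encoder and soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013), in a multiple-access form related to Steinberg (1998). The sampling argument of Newman (1991) makes one code work for all parameters.

For an integer $d$, let $k=\lceil d/\log^2d\rceil$ and
$$
\mathcal M_d=\Big\{\mu:\|\mu\|\le d^A,\ \sum_{i>k}\mu_i^2\le\sqrt d\Big\},\qquad
\bar\rho_i=\begin{cases}1,&i\le k,\\ \rho(i/d),&k<i<d,\\ 0,&i\ge d.\end{cases}
$$

**Proposition 4.1.** *Fix $m\ge1$, $\tau\in(0,1]$, $\eta>0$ and $A\ge1$. Suppose that $d$ is sufficiently large and*
$$
b\log2\ge(I(\tau)+\eta)d,\qquad (mb+r)\log2\ge(J(\tau)+\eta)d. \tag{4.1}
$$
*Then some protocol in $\Gamma_{\rm ind}$ and some decoder satisfy*
$$
\sup_{\mu\in\mathcal M_d}\mathrm{TV}\big(\mathcal L_\mu(Y),N(\bar\rho\mu,\mathrm{Id})\big)\le d^{-A}.
$$

### 4.2 Algorithm

Let $\phi$ be the standard Gaussian density, and put $L_a(x)=\exp(\langle a,x\rangle-\|a\|^2/2)$. For a vector $v$ with entries in $[0,1)$, let $\phi_v(\cdot\mid t)$ be the density of $N(\sqrt v\,t,\operatorname{diag}(1-v))$, and let $H(v)=\sum_ih(v_i)$.

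A *codebook* is an array of independent standard Gaussian vectors $C(s,w)$, indexed by $s\le M_0$ and $w\le M$. Given one codebook for each machine, write
$$
\bar C(s,\mathbf w)=m^{-1/2}\sum_jC_j(s,w_j).
$$

**Lemma 4.1.** *Fix $m$ and $\eta>0$, and take $m$ independent codebooks in dimension at most $d$. Suppose that $\log(M_0M^m)\ge H(v)+\eta d$ and $\|a\|^2,\|a'\|^2\le\sqrt d$. Then, for large $d$,*
$$
\mathbb E\int L_{a'}(y)\,\bigg|\frac1{M_0M^m}\sum_{s,\mathbf w}L_a\big(\bar C(s,\mathbf w)\big)\,\phi_v\big(y\mid\bar C(s,\mathbf w)\big)-\phi(y-\sqrt v\,a)\bigg|\,\mathrm dy\le e^{-\kappa d},
$$
*where $\kappa>0$ depends only on $m$ and $\eta$.*

If $r=\infty$, keep a finite part of the seed that satisfies (4.1). Let $p$ and $q$ be the vectors with entries $p_\tau(i/d)$ and $q_\tau(i/d)$ for $k<i<d$. Set
$$
M_0=2^r,\qquad M=2^{\,b-\lceil d/\sqrt{\log d}\,\rceil},\qquad \ell=\lceil d^{2A+4}\rceil .
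$$
Each machine is assigned $\ell$ codebooks on these coordinates. They are fixed in advance and known to the decoder.

**Algorithm**

1. *Coordinates $i\le k$.* Partition $[-2d^A,2d^A]$ into equal cells of length about $d^{-A-2}$. Machine $j$ sends the cell nearest to each $Z_{ij}$. The decoder draws a uniform point in each reported cell, sums over $j$, and divides by $\sqrt m$.
2. *Coordinates $k<i<d$.* Let $s$ be the seed.
   - Machine $j$ privately picks one of its $\ell$ codebooks uniformly, say $C_j$, and sends its label.
   - It also sends an index $w_j\le M$, drawn with probability proportional to $\phi_p(Z_j\mid C_j(s,w_j))$.
   - The decoder draws these coordinates of $Y$ from $\phi_q(\cdot\mid\bar C(s,\mathbf w))$.
3. *Coordinates $i\ge d$.* The decoder draws independent standard normal variables.

Step 1 and the label use $O(d/\log d)$ bits, so each machine sends at most $b$ bits when $d$ is large.

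### 4.3 Analysis

**Proof of Proposition 4.1.** The three blocks of $Y$ are independent, so their errors add. Step 3 has no error.

Replacing a normal density of variance one by its histogram changes it in $L^1$ by at most the cell length. The probability that $Z_{ij}$ falls outside the range is exponentially small. So Step 1 has error $O(mk\,d^{-A-2})=O(d^{-A-1})$.

For Step 2, restrict all vectors to $k<i<d$, so that $\|\mu\|^2\le\sqrt d$. Monotonicity gives $H(p)\le dI(\tau)$ and $H(q)\le dJ(\tau)$. By (4.1), for large $d$,
$$
\log M\ge H(p)+\eta d/2,\qquad \log(M_0M^m)\ge H(q)+\eta d/2.
$$

First fix $\mu$, and give each machine a single random codebook. Put $\nu=\mu/\sqrt m$. For fixed $j$ and $s$, let $\bar\phi=M^{-1}\sum_w\phi_p(\cdot\mid C_j(s,w))$. The index sent by machine $j$ has law
$$
\pi_j(w)=\frac1M\int L_\nu(z)\,\frac{\phi(z)}{\bar\phi(z)}\,\phi_p(z\mid C_j(s,w))\,\mathrm dz .
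$$
Compare this with
$$
\tilde\pi_j(w)=\frac1M\int L_\nu(z)\,\phi_p(z\mid C_j(s,w))\,\mathrm dz=\frac1M\,L_{\sqrt p\,\nu}(C_j(s,w)).
$$
We have $\|\pi_j-\tilde\pi_j\|_1\le\int L_\nu|\phi-\bar\phi|$. Apply Lemma 4.1 with one codebook and $M_0=1$, $v=p$, $a=0$, $a'=\nu$. It bounds the expectation of this integral by $e^{-\kappa d}$.

The codebooks are independent and $\mathbb E\|\tilde\pi_j\|_1=1$. Replacing one factor at a time therefore gives
$$
\mathbb E\,\Big\|\bigotimes_j\pi_j-\bigotimes_j\tilde\pi_j\Big\|_1\le me^{-\kappa d}.
$$
Furthermore,
$$
\prod_j\tilde\pi_j(w_j)=M^{-m}L_{\sqrt p\,\mu}\big(\bar C(s,\mathbf w)\big).
$$
Average over $s$, and apply Lemma 4.1 with $v=q$, $a=\sqrt p\,\mu$, $a'=0$. Since $\sqrt{pq}=\bar\rho$, the expected total variation distance between the output and $N(\bar\rho\mu,\mathrm{Id})$ is at most $e^{-\kappa d}$.

Now draw all $m\ell$ codebooks independently. By convexity, the error at $\mu$ is at most the average of the errors over the $\ell^m$ choices of labels. This average has expectation at most $e^{-\kappa d}$, and changing one codebook changes it by at most $1/\ell$. By the bounded differences inequality, it exceeds its expectation by $d^{-A-1}$ with probability at most $\exp(-2d^2/m)$.

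The ball $\|\mu\|^2\le\sqrt d$ has a $d^{-A-1}$-net with $e^{O(d\log d)}$ points. So one choice of codebooks works at every point of the net. Both the output law and the target law are 1-Lipschitz in $\mu$ in total variation. The error is thus $O(d^{-A-1})$ throughout the ball. ∎

**Many machines.** When $m$ is large, split the machines into groups of bounded size, and apply Proposition 4.1 to each group with $r=0$. A group $\mathcal G$ faces the same problem with parameter $\sqrt{|\mathcal G|/m}\,\mu\in\mathcal M_d$. The outputs $Y_{\mathcal G}$ are independent, so
$$
Y=\sum_{\mathcal G}\sqrt{|\mathcal G|/m}\;Y_{\mathcal G}
$$
is within $md^{-A}$ of $N(\bar\rho\mu,\mathrm{Id})$. With or without grouping, if $\sqrt{mn}\,\Theta\subset\mathcal M_d$ then
$$
D\le\sup_{\theta\in\Theta}\Psi\big(\sqrt{mn}\,\|(1-\bar\rho)\theta\|\big)+md^{-A}. \tag{4.2}
$$

**Proof of the upper bound in Theorem 3.1.** There is nothing to prove if $\Delta\to\infty$. Passing to a subsequence, we may assume that $\Delta$ is bounded, that $m+r/b\to\lambda$, and that $m$ is either constant or tends to infinity. Boundedness of $\Delta$ gives $mn=O(b^{2\alpha})$.

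If $\lambda<\infty$, take $\tau=\tau(\lambda)$. Otherwise take $\tau=\tau(m_0)$ for a large fixed integer $m_0$. If $m\to\infty$, use groups with sizes between $m_0$ and $2m_0$. Fix $\eta>0$ and set
$$
d=\Big\lfloor\frac{b\log2}{I(\tau)+2\eta}\Big\rfloor,\qquad A=3\alpha+1.
$$
In each case (4.1) holds for large $b$.

For $\theta\in\Theta(\alpha,c)$ we have $\|\mu\|^2=O(d^{2\alpha})$ and $\sum_{i>k}\mu_i^2\le c^2mn\,k^{-2\alpha}=O(\log^{4\alpha}d)$. Hence $\mu\in\mathcal M_d$. Since $1-\bar\rho_i\le(i/d)^\alpha$ for every $i$, (4.2) gives
$$
D\le\Psi\big(c\sqrt{mn}\,d^{-\alpha}\big)+o(d^{-\alpha}).
$$
The last term is $o(\Psi(\Delta))$, because $mn\ge1$. Letting $\eta\to0$ and $m_0\to\infty$, and using the continuity of $K_\alpha$, we obtain $\limsup D/\Psi(\Delta)\le1$. ∎

**Proof of the upper bound in Theorem 3.2.** We may assume that $b$ is large and $\sqrt{mn}\le b^\beta$, since otherwise $D\le1$ suffices. Use groups of size one, with
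$$
\alpha=\beta+1,\qquad \tau=\eta=1,\qquad A=3\beta+1,\qquad d=\lfloor b\log2/(\alpha/2+1)\rfloor .
$$
Condition 1 gives $\mu\in\mathcal M_d$. Summing it over dyadic blocks gives
$$
\|(1-\bar\rho)\theta\|^2\le\sum_i\min\{1,i/d\}^{2\beta+2}\theta_i^2=O(d^{-2\beta}).
$$
The claim follows from (4.2). ∎

Two questions remain. Our protocol uses exponentially large codebooks and knowledge of $\alpha$, and it would be useful to attain the constant with an efficient scheme. Also, Theorem 3.2 does not cover bounded monotone functions, for which the location of large jumps matters and the threshold may depend on $m$ and $n$ separately.

## Appendix A Proof of lemmas

### A.1 Proof of Lemma 3.1

All probabilities are under $\mathbb P_0$, and $d$ is large.

**Step 1: making the conditional covariance small.** Given the transcript, $\bar Z$ may still fluctuate greatly in a few directions. We remove these directions by extending the protocol, for the purpose of analysis only. This is a version of the pinning method (Raghavendra and Tan, 2012; Eldan, 2020).

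Let $\mathcal F_k$ be generated by the seed and the board after $k$ extra rounds, and put $\bar S^{(k)}=\mathbb E[\bar Z\mid\mathcal F_k]$. Let $\Lambda_k$ be the largest eigenvalue of $\operatorname{Cov}(\bar Z\mid\mathcal F_k)$, and let $u_k$ be a measurably chosen unit eigenvector for it. In round $k+1$, each machine $j$ writes the integer in $[-d,d]$ nearest to $\langle Z_j,u_k\rangle$.

The mean squared rounding error is at most $\frac14+\mathbb E[\|Z_j\|^2\mathbf 1\{\|Z_j\|>d\}]\le1$. The extended protocol still satisfies (2.1), so
$$
\mathbb E\operatorname{Var}\big(\langle\bar Z,u_k\rangle\mid\mathcal F_{k+1}\big)=\frac1m\sum_j\mathbb E\operatorname{Var}\big(\langle Z_j,u_k\rangle\mid\mathcal F_{k+1}\big)\le1 .
$$
The law of total variance gives
$$
\mathbb E\Lambda_k\le1+\mathbb E\|\bar S^{(k+1)}-\bar S^{(k)}\|^2 .
$$
The expected squared increments of this martingale sum to at most $d$. Hence some $k<\lceil\sqrt d\,\rceil$ has $\mathbb E\Lambda_k\le1+\sqrt d$.

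Fix this $k$, and write $\mathcal F=\mathcal F_k$ and $\bar S=\bar S^{(k)}$. The extended transcript $W'$ takes values in a set of size $N$, where
$$
\log N\le m\big(b\log2+\sqrt d\,\log(2d+1)\big)=m\big(dI(\tau)+o(d)\big). \tag{A.1}
$$
Given $\mathcal F$, the vectors $Y$ and $\bar Z$ are independent. Therefore
$$
\mathbb E\bigg[\Big(\sum_ia_iY_i(\bar Z_i-\bar S_i)\Big)^2\mathbf 1\{\|Y\|^2\le2d\}\bigg]\le2d\,\epsilon^{-2\alpha}(1+\sqrt d)=o(d^2). \tag{A.2}
$$

**Step 2: the constraint on the encoders.** Let $Q_j$ be the law of $Z_j$ given $\mathcal F$, and put $S_{ij}=\mathbb E[Z_{ij}\mid\mathcal F]$ and $V_{ij}=\mathbb E[Z_{ij}^2\mid\mathcal F]$. The Gaussian maximum entropy bound gives
$$
2\,\mathrm{KL}\big(Q_j\,\|\,N(0,\mathrm{Id})\big)\ge\sum_i\big[V_{ij}-1-\log(V_{ij}-S_{ij}^2)\big].
$$
Using $\log x\le\log(1-p_i)+x/(1-p_i)-1$, we obtain
$$
2\,\mathrm{KL}\big(Q_j\,\|\,N(0,\mathrm{Id})\big)\ge\sum_i\Big[2h(p_i)+\frac{S_{ij}^2-p_iV_{ij}}{1-p_i}\Big]. \tag{A.3}
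$$
Inequality (3.3) applies to $W'$. Also, $-\log\mathbb P(W'\mid R)\le\log N+\sqrt d$ with probability at least $1-e^{-\sqrt d}$. By (A.1), the average of the $m$ divergences is at most $dI(\tau)+o_P(d)$.

Conditional independence of the machines gives the identity
$$
\sum_i\frac{\bar S_i^2-p_i}{1-p_i}=\frac1m\sum_j\sum_i\frac{S_{ij}^2-p_iV_{ij}}{1-p_i}+\mathbb E[\Xi\mid\mathcal F],
$$
where
$$
\Xi=\sum_i\frac1{1-p_i}\bigg(\frac1m\sum_{j\ne j'}Z_{ij}Z_{ij'}+\frac{p_i}m\sum_j(Z_{ij}^2-1)\bigg).
$$
The terms indexed by $i$ are independent and centered, with variances at most $4\epsilon^{-2\alpha}$. So $\mathbb E[\Xi\mid\mathcal F]=O_P(\sqrt d)$, uniformly in $m$.

Since $\sum_ih(p_i)=d\int_\epsilon^1h(p_\tau)\,\mathrm dt+o(d)$, averaging (A.3) over $j$ yields
$$
\frac12\sum_i\frac{\bar S_i^2-p_i}{1-p_i}\le d\int_0^\epsilon h(p_\tau)\,\mathrm dt+o_P(d). \tag{A.4}
$$

**Step 3: the constraint on the decoder.** Let $E'$ be the set of $y$ that satisfy (b) and
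$$
\Big|\sum_i\frac{p_i(y_i^2-1)}{1-p_i}\Big|\le d^{2/3}.
$$
By Chebyshev's inequality, its standard Gaussian measure tends to one. Define
$$
F(y,z)=\sum_i\Big[a_iy_iz_i-\frac{p_iy_i^2+z_i^2}{2(1-p_i)}\Big].
$$

If $\tau=0$, then $a_i=\sqrt{p_i}/(1-p_i)$, so $F\le0$ everywhere. In this case take $E=E'$.

If $\tau>0$, then $\lambda<\infty$ and $m$ is bounded. The vector $\bar S$ takes at most $2^rN$ values, and
$$
\log(2^rN)\le\lambda dI(\tau)+o(d)=dJ(\tau)+o(d).
$$
By (3.1), $q_i/(1-q_i)=p_i/(\tau(1-p_i))$. Expanding the squares then shows that, for each $z$, the function
$$
y\mapsto\exp\Big(\sum_ih(q_i)+F(y,z)/\tau\Big)
$$
is the density of $N\big(\sqrt{q/p}\,z,\operatorname{diag}(1-q)\big)$ relative to $N(0,\mathrm{Id})$. Let $E$ consist of those $y\in E'$ for which this density is at most $2^rNe^{\sqrt d}$ for every possible value $z$ of $\bar S$. By Markov's inequality and a union bound, $E'\setminus E$ has Gaussian measure at most $e^{-\sqrt d}$.

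In both cases (a) and (b) hold, and uniformly over $y\in E$,
$$
F(y,\bar S)\le d\int_0^\epsilon\tau h(q_\tau)\,\mathrm dt+o(d), \tag{A.5}
$$
where the integral is zero if $\tau=0$.

**Step 4: conclusion.** On the event $Y\in E$, the bounds (A.2), (A.4) and (A.5) give
$$
\sum_ia_i\bar Z_iY_i=F(Y,\bar S)+\sum_i\frac{p_iY_i^2+\bar S_i^2}{2(1-p_i)}+o_P(d)\le\sum_i\frac{p_i}{1-p_i}+\omega d+o_P(d).
$$
Since $p_i/(1-p_i)=a_i\rho_i$ and $\omega>0$, this proves (c). ∎

### A.2 Proof of Lemma 4.1

Let $T=(T_1,\dots,T_m)$ consist of independent standard Gaussian vectors, and put $\bar T=m^{-1/2}\sum_jT_j$. Given $T$, draw $Y$ from $\phi_v(\cdot\mid\bar T)$. Then $Y$ is standard Gaussian.

For nonempty $\mathcal A\subset[m]$, let $f_{\mathcal A}(T,y)$ be the conditional density of $Y$ given $T_{\mathcal A}=(T_j)_{j\in\mathcal A}$, divided by $\phi(y)$. With $x=|\mathcal A|/m$, this conditional law is Gaussian with covariance $\operatorname{diag}(1-xv)$. Therefore
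$$
\log f_{\mathcal A}(T,Y)=H(xv)+\tfrac12\big(\|Y\|^2-\|\xi_{\mathcal A}\|^2\big),
$$
where the standardized residual $\xi_{\mathcal A}$ is also standard Gaussian.

Put $\zeta=\eta d/(8m)$. Convexity of $h$ gives $H(xv)\le xH(v)$, and hence
$$
\log\big(M_0M^{|\mathcal A|}\big)\ge x\log(M_0M^m)\ge H(xv)+8\zeta .
$$
Let $\Omega(T,y)=L_a(\bar T)L_{a'}(y)$. By Cauchy–Schwarz, $\mathbb E\,\Omega(T,Y)^2\le e^{6\sqrt d}$.

Call $(T,y)$ *good* if $\Omega\le e^\zeta$ and $f_{\mathcal A}\le M_0M^{|\mathcal A|}e^{-4\zeta}$ for every nonempty $\mathcal A$. Chi-square tail bounds and Markov's inequality show that $(T,Y)$ is bad with probability at most $e^{-\kappa d}$.

Set $F=\Omega f_{[m]}$. Since $\mathbb E[L_a(\bar T)\phi_v(y\mid\bar T)]=\phi(y-\sqrt v\,a)$, the integrand in the lemma equals
$$
\phi(y)\,\bigg|\frac1{M_0M^m}\sum_{s,\mathbf w}F\big((C_j(s,w_j))_{j\le m},\,y\big)-\mathbb E\,F(T,y)\bigg| .
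$$
Split $F$ into its good and bad parts. The bad part contributes at most
$$
2\,\mathbb E\big[\Omega(T,Y)\mathbf 1_{\rm bad}\big]\le2e^{3\sqrt d-\kappa d/2}.
$$

For the good part, fix $y$ and compute the variance of the average. Two terms are independent unless they have the same $s$ and their indices agree on a nonempty set $\mathcal A$. The proportion of ordered pairs with the same $s$ that agree exactly on $\mathcal A$ is at most $1/(M_0M^{|\mathcal A|})$. For such a pair, the expected product is
$$
\mathbb E\Big[\big(\mathbb E[F\mathbf 1_{\rm good}\mid T_{\mathcal A}]\big)^2\Big]\le e^{2\zeta}\,\mathbb E\Big[f_{\mathcal A}^2\,\mathbf 1\{f_{\mathcal A}\le M_0M^{|\mathcal A|}e^{-4\zeta}\}\Big]\le M_0M^{|\mathcal A|}e^{-2\zeta}.
$$
Here we used $\mathbb E[f_{[m]}(T,y)\mid T_{\mathcal A}]=f_{\mathcal A}(T,y)$ and $\mathbb Ef_{\mathcal A}(T,y)=1$.

The variance is thus at most $2^me^{-2\zeta}$ for every $y$. After integration against $\phi$, the good part contributes at most $2^{m/2}e^{-\zeta}$. Adding the two contributions proves the lemma. ∎
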